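# Expressivity of Quantum Neural Networks with a Mixed Ancilla

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sufficiently deep quantum neural network with one readout qubit can express every observable of norm at most one, provided it has a pure ancillary qubit. We determine how much of this expressivity survives when the ancillary qubits are in an arbitrary mixed state $\sigma$. At unrestricted depth, every traceless observable of norm at most $1-2/\mathrm{Tr}\,\sigma^{-1}$ can be expressed exactly, and no larger constant is valid for all input sizes. For one ancillary qubit this constant is its purity. For a maximally mixed register of dimension $m$ it is $1-2/m^2$. It equals one precisely when $\sigma$ is singular. Thus, for traceless targets, the input may occupy an arbitrarily large fraction of the Hilbert space without any loss of expressivity.

---

The expressivity of a quantum neural network (QNN) is limited by its readout, whose spectrum no unitary circuit can change. Wu, Yao, Zhang and Zhai [1] showed that this limitation disappears when the inputs occupy at most half of the Hilbert space of the circuit. One pure ancillary qubit enforces this condition. At any nonzero temperature, however, the ancilla has full rank and the condition fails.

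Here we ask what a given mixed ancilla can do. Bashir et al. [2] characterized the observables reachable by unitary circuits, by unrestricted random mixtures of them, and by general channels, leaving restricted resources for future work. Guryanova, Friis and Huber [3] found the best correlation that a thermal pointer can reach in an unbiased measurement. Finite mixed ancillas have also been studied for state transformations [4,5]. The closest mathematical result is Fong's theorem that a traceless Hermitian matrix $O$ equals $XX^\dagger-X^\dagger X$ with $\|X\|^2\le2\|O\|$ [6]. It is the case of one maximally mixed qubit in part (i) of our theorem.

We find the optimal size-independent norm bound for traceless targets, for every state of any number of ancillary qubits. We first exhibit an obstruction and then show that the bound it gives is attained.

**Results.** The input has dimension $N$. The ancilla has even dimension $m$ and is prepared, independently of the input, in the state $\sigma=\sum_jq_j|j\rangle\langle j|$. A circuit $\mathcal U$ is followed by a Pauli measurement $M$ on one qubit. At unrestricted depth, $\mathcal U^\dagger M\mathcal U=2P-I$, where $P$ is an arbitrary projection of rank $Nm/2$. Define

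$$\Phi(Y)=\sum_jq_j\langle j|Y|j\rangle ,$$

an operator on the input space. The QNN outputs the expectation of $2\Phi(P)-I$. We call $O$ *expressible* if $O=2\Phi(P)-I$ for some such $P$. Put

$$\delta=\frac1{\mathrm{Tr}\,\sigma^{-1}}\le\frac1{m^2},\qquad c=1-2\delta,$$

with $\delta=0$ for singular $\sigma$. Norms of operators are operator norms.

**Theorem.** *(i) For every $N$, every traceless Hermitian $O$ with $\|O\|\le c$ is expressible.*

*(ii) For every even $N\ge4$ there is a traceless Hermitian $O_*$ of norm one such that, for every $s\ge0$, every circuit errs on the target $sO_*$ by at least $s\frac{N-2}{N+2}-c$ at some pure input.*

Hence no constant larger than $c$ works for all $N=2^n$.

To prove (ii), let $O_*$ equal $-\frac{N-2}{N+2}$ on a subspace $E$ of dimension $N/2+1$, and $1$ on its complement. By counting dimensions, the range of $P$ contains a unit vector $\sum_j|\xi_j\rangle|j\rangle$ with all $\xi_j\in E$. If $\delta>0$, then $\sum_j\delta/q_j=1$, so $q_j\|\xi_j\|^2\ge\delta$ for some $j$. Since $\Phi(P)\ge q_j|\xi_j\rangle\langle\xi_j|$, the output at $\xi_j/\|\xi_j\|$ is at least $2\delta-1=-c$. The label there is $-s\frac{N-2}{N+2}$. If $\delta=0$, any input in $E$ will do.

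We now prove (i).

*Reduction.* The set of projections is compact and $c$ is continuous in $\sigma$. We may therefore assume that the $q_j$ are positive, rational and not all equal. Write $\lambda(\cdot)$ for the decreasing list of eigenvalues. Inequalities between lists are entrywise.

We use the solution of Horn's problem [7]. Decreasing lists $\alpha^1,\dots,\alpha^m,\beta$ are the spectra of $m$ Hermitian matrices and their sum if and only if the traces match and

$$\sum_{i\in K}\beta_i\le\sum_j\sum_{i\in I_j}\alpha^j_i .\tag{1}$$

Here $I_j,K$ run over proper index sets of a common size for which the Schur function of $\pi(K)$ occurs in the product of those of the $\pi(I_j)$, with $\pi(\{i_1<\dots<i_r\})=(i_r-r,\dots,i_1-1)$. Such occurrence is preserved when all partitions are transposed, or all are multiplied by a positive integer [7]. The block averaging below follows an idea of Bercovici and Li [8].

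**Lemma 1.** *For any number $m$ of positive weights $q_j$, the pairs $(\lambda(Y),\lambda(\Phi(Y)))$ with $Y\ge0$ on $\mathbb C^N\otimes\mathbb C^m$ form a convex polyhedral cone $\mathcal C_N$. Averaging both lists over consecutive blocks of length $s$ maps $\mathcal C_{sN}$ into $\mathcal C_N$.*

*Proof.* Write $Y=KK^\dagger$, where $K$ is square and has $m$ row blocks $K_j$. Then $Y$ has the spectrum of $\sum_jK_j^\dagger K_j$, and $\Phi(Y)=\sum_jq_jK_jK_j^\dagger$. The left and right singular vectors of each $K_j$ can be chosen independently. Thus $(y,t)\in\mathcal C_N$ exactly when there are decreasing nonnegative $x^j\in\mathbb R^N$ such that both $((x^j,0,\dots,0)_j;y)$ and $((q_jx^j)_j;t)$ satisfy Horn's conditions. This describes a linear image of a polyhedral cone.

Replacing each index in (1) by its block of $s$ indices replaces each box of the partitions by an $s\times s$ square. This amounts to scaling and transposing twice, so it gives a valid inequality in the larger dimension. That inequality says that the block averages satisfy (1). ∎

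It follows that the lists $\lambda(\Phi(P))$ with $\operatorname{rank}P=Nm/2$ form a convex polytope $\Delta_N$. An observable $O$ is expressible exactly when $\lambda((I+O)/2)\in\Delta_N$. Up to sorting, these polytopes are closed under concatenation and under $t\mapsto1-t$. They contain the constant list $1/2$, obtained from a projection whose diagonal blocks are all $I/2$. Also $(1,0)\in\Delta_2$, so $(1-\delta,\delta)\in\Delta_2$.

**Lemma 2.** *If $t$ is decreasing and $t^-\le t\le t^+$ with $t^\pm\in\Delta_N$, then $t\in\Delta_N$.*

*Proof.* Regard $\Phi$ as a map on the manifold of projections of rank $Nm/2$. A Hermitian $G$ is orthogonal to the range of its differential at $P$ exactly when

$$[G\otimes\sigma,P]=0.\tag{2}$$

Take $P=I\otimes\Pi$, where $\Pi$ has rank $m/2$ and $[\Pi,\sigma]\ne0$. Then (2) forces $G=0$, so $\Delta_N$ has nonempty interior.

Suppose $t\notin\Delta_N$. Then $t$ violates the inequality $g\cdot\lambda\le g_0$ of some facet. Since $t$ is decreasing, this facet lies in no hyperplane $\lambda_i=\lambda_{i+1}$. The matrices with simple spectrum in the facet therefore form a set of dimension $N^2-1$. By the semialgebraic Sard theorem [9], the points where the differential has rank at most $N^2-2$ have an image of dimension at most $N^2-2$. So there is a $P$ for which $\Phi(P)$ has simple spectrum in the facet and (2) has at most one independent solution.

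This $P$ maximizes $g\cdot\lambda(\Phi(P))$. Hence $G=\operatorname{diag}(g)$, in the eigenbasis of $\Phi(P)$, solves (2). Its positive part also does, because $G_+\otimes\sigma=(G\otimes\sigma)_+$. Thus $G_+$ is a multiple of $G$, so $g\ge0$ or $g\le0$. Then $t^+$ or $t^-$ violates the facet inequality, a contradiction. ∎

We must show that $\Delta_N$ contains every decreasing $t\in[\delta,1-\delta]^N$ with sum $N/2$. By convexity it suffices to treat extreme points of this set. They take at most one value in $(\delta,1-\delta)$, since two such values could be moved in opposite directions. Remove pairs $(1-\delta,\delta)$ and apply $t\mapsto1-t$ if necessary. What remains is empty, or constant $1/2$, or

$$t=(\underbrace{1-\delta,\dots,1-\delta}_{a},\underbrace{x,\dots,x}_{b}),\qquad 0<a<b,\qquad bx=a\delta+\frac{b-a}2.\tag{3}$$

Removing vectors from a projection decreases $\Phi$, and adding vectors increases it. By Lemma 2, two tasks remain:

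- **(L)** Find $P$ of rank at least $m(a+b)/2$ with $\lambda(\Phi(P))\le t$.
- **(U)** Find $P$ of rank at most $m(a+b)/2$ with $\lambda(\Phi(P))\ge t$.

In either task we may replace $(a,b)$ by $(sa,sb)$ along a sequence $s\to\infty$. We may also tolerate $O(1)$ errors in the dimension and the rank, and $O(1)$ exceptional eigenvalues. Indeed, correcting the dimension and rank is a perturbation of bounded rank, which by interlacing spoils $O(1)$ further eigenvalues. Block averaging then gives points of the compact set $\Delta_{a+b}$ that miss the required bound by $O(1/s)$. Since all parameters are rational, we may in particular treat all counts below as integers.

*Ancillary Qubit.* Let $\sigma=\operatorname{diag}(q,q')$ with $q>q'$, so that $c=q^2+q'^2$. For a Hermitian contraction $B$ and a unitary $W$, the matrix

$$\begin{pmatrix}B&\sqrt{I-B^2}\,W\\W^\dagger\sqrt{I-B^2}&-W^\dagger BW\end{pmatrix}\tag{4}$$

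is Hermitian, traceless and squares to $I$. For $W=I$ it is the Halmos dilation used in Ref. [1]. Hence $qB-q'B'$ is expressible whenever $B$ and $B'$ are Hermitian contractions with the same spectrum.

The observable belonging to (3) has eigenvalues $c$ and $-c'$, where $c'=ca/b$. Put

$$p=q-q',\qquad\gamma=q'/q,\qquad d=(c-c')/q'>0.$$

A *move* from $v\in[-1,1]$ to $v'\in[-1,1]$ is a pair of Hermitian matrices $B',B$ such that $qB-q'B'$ has all eigenvalues in $\{c,-c'\}$. Their spectra must be $(v)$ and $(v')$, or else $(v,\epsilon)$ and $(v',\epsilon)$ with $\epsilon=\pm1$. The *cost* of the move is $\mathrm{Tr}\,B'$.

Take the direct sum along a path of moves $v_0\to\dots\to v_n$. The spectra of the resulting $B$ and $B'$ differ only in the entries $v_n$ and $v_0$. Correcting this in the last block affects at most two eigenvalues of $qB-q'B'$. Before the correction,

$$\mathrm{Tr}(qB-q'B')=p\cdot(\text{total cost})+q(v_n-v_0).$$

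If the total cost is bounded above, the eigenvalue $c$ therefore occupies at most a fraction $a/(a+b)$ of the spectrum, up to $O(1)$ entries. So arbitrarily long paths with cost bounded above solve (L). Likewise, those with cost bounded below solve (U).

The one-dimensional moves send $v$ to

$$F_+(v)=\frac{q'v+c}q=p+\gamma(v+1),$$

$$F_-(v)=\frac{q'v-c'}q=-p+\gamma(v-1+d)=-1+\gamma(v+p+d).$$

The first is allowed for $v\le p$, since $F_+(p)=1$. The second is allowed for $v\ge-p-d$.

For two-dimensional moves, set $B=(\operatorname{diag}(c,-c')+q'B')/q$ and rotate $B'$ between its two diagonal forms. The trace of $B$ stays fixed.

- Let $B'$ have spectrum $(v,1)$ with $v\le p$. The larger eigenvalue of $B$ runs from $F_+(1)\ge1$ to $\max\{F_+(v),F_-(1)\}\le1$, so it passes through $1$. This gives the move $G_+(v)=-1+\gamma(v+1+d)$.
- Let $B'$ have spectrum $(v,-1)$ with $p\le v\le1-d$. The smaller eigenvalue runs from $F_-(-1)\le-1$ to $\min\{F_-(v),p\}\ge-1$. This gives the move $G_-(v)=1+\gamma(v-1+d)$.

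For (U), apply $G_+$ when $v\le p$ and $F_-$ otherwise. Every cost is nonnegative.

For (L) there are three cases.

If $d\ge1-p$, which means $c'\le p$, stay at the fixed point $-c'/p\in[-1,0)$ of $F_-$.

If $2q'^2\le d<1-p$, start at $-1$. Apply $F_+$ once, then $F_-$ until the value falls below $-p-d$, and repeat. Each descent ends because the fixed point of $F_-$ is below $-1$. The values $v_1,\dots,v_l$ of one descent, including its endpoints, form a convex sequence. Their mean is at most

$$\frac{v_1+v_l}2\le\frac{F_+(-p-d)-p-d}2=\frac{2q'^2-d}{2q}\le0.$$

These values are the costs of the moves that leave them.

If $d<2q'^2$, start at $p$ and keep returning to the interval $[p,1-d]$ as follows. When $v<1-d-d/\gamma$, apply $G_-$. It costs $v-1\le0$ and leads to a value in $[v,1-d]$. Otherwise apply $F_-,F_-,F_+$. The successive values lie in

$$[-p-d,-p],\qquad[-1,-1+\gamma d],\qquad[p,p+\gamma^2d].$$

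The last interval lies in $[p,1-d]$ because $2d\le4q'^2\le1-p$. The three moves cost at most $(1-d)-p+(-1+\gamma d)\le0$. This proves (i) for $m=2$.

*Ancillary Register.* Now let $m\ge4$. Call the input basis vectors *sites* and the eigenvectors of $\sigma$ *levels*. Consider a unit vector $\sum_e\sqrt{\mu_e}\,|i_e,j_e\rangle$ whose levels $j_e$ are distinct. Its contribution to $\Phi$ is diagonal: the *mass* $\mu_e$ gives site $i_e$ the *value* $q_{j_e}\mu_e$. Such vectors are orthogonal if they use disjoint sets of pairs $(i,j)$.

The next construction is in the spirit of spectral tetris and the complement operations for tight fusion frames [10].

**Lemma 3.** *Take $m\ge3$ positive weights with arithmetic mean $A$ and harmonic mean $H$, and let $w=r/n$. If $1\le w\le m-1$, there are rank-$r$ projections $P_\pm$ on $\mathbb C^n\otimes\mathbb C^m$ with $\Phi(P_-)\le wA\,I\le\Phi(P_+)$. If $\frac1{m-1}\le w\le1$, the same holds with $H$ in place of $A$.*

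*Proof.* First let $1\le w\le m/2$. Divide $[0,r]$ into $n$ intervals of length $w$, one for each site, and cut again at the integers. Each unit cell will be a vector whose masses are the lengths of its pieces. A site has a first piece $\ell\in(0,1]$, then $h$ whole cells, then a last piece $\ell'\in[0,1)$. The next site begins with a piece $1-\ell'$.

We assign levels, distinct within each site and each cell, so that at every site the first $l$ levels carry mass at least $lw/m$, for all $l$.

If $w\ge2$, then $1\le h\le m-2$. Give the whole cells levels $1,\dots,h$. Give the two ends levels $h+1,h+2$, in an order that avoids a conflict with the previous site. The mass condition holds because $h\ge(h+1)/2$.

If $w<2$, use the following levels.

| Case | First piece | Whole cell | Last piece |
|---|---|---|---|
| $h=1$ | 2 | 1 | 3 |
| $h=0,\ \ell'\ge w/3$ | 2 | none | 1 |
| $h=0,\ \ell'<w/3$ | 1 | none | 3 |

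The mass condition holds in each row. A conflict would put a last piece of length at least $w/3$ and a first piece longer than $2w/3$ into one unit cell, which is impossible.

By summation by parts, each site receives value at most $wA$ if the weights are listed increasingly, and at least $wA$ if they are listed decreasingly. Passing to $I-P$ covers $m/2\le w\le m-1$. In all these cases $\Phi(P)$ is diagonal and invertible.

For $w\le1$, apply the result to the weights $1/q_j$ with $r$ and $n$ exchanged. This gives $r\times n$ matrices $L_j$ with $\sum_jL_j^\dagger L_j=I$ such that $C=\sum_jq_j^{-1}L_jL_j^\dagger$ is at least, or at most, $I/(wH)$. The blocks $K_j=q_j^{-1/2}L_j^\dagger C^{-1/2}$ form an isometry. Its range projection has $\Phi(P)=\sum_jL_j^\dagger C^{-1}L_j$, which is at most, respectively at least, $wH\,I$. ∎

Return to (3), with $a$ *high* sites and $b$ *low* sites. Now $A=1/m$ and $H=m\delta\le A$. List the $q_j$ increasingly for (L) and decreasingly for (U). Put

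$$k=\frac{m(b-a)}2,\qquad z=\frac ak,\qquad\eta=\frac{k+a/m}b=\frac{m+z}{mz+2}<\frac m2 .$$

The required rank is $ma+k$, and

$$b-a\le k,\qquad bx=a\delta+kA,\qquad x=\delta+\frac{ckA}b,\qquad\eta H\le x\le\eta A.\tag{5}$$

We have two ways of treating the high sites.

The first is to *group* them. On $m$ high sites, take the orthogonal complement of $\sum_j\sqrt{\delta/q_j}\,|j,j\rangle$. Each site gets exactly $1-\delta$, at rank $m-1/m$ per site. Grouping all high sites leaves rank $\eta b$ for the low sites.

The second is to *link* them to low sites. Start with the identity on the high sites, of rank $ma$. Choose orthonormal vectors $\phi_i$ there that avoid level 1, and replace each $\phi_i$ by

$$\sqrt{y_i}\,|i,1\rangle+\sqrt{1-y_i}\,\phi_i,\qquad 0\le y_i\le1,$$

where the $i$ are distinct low sites whose level 1 is unused. The rank is unchanged, low site $i$ gains $q_1y_i$, and no cross terms arise. The high block becomes $I-\Phi(Y)$, where $Y=\sum_iy_i|\phi_i\rangle\langle\phi_i|$.

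Let $H'$ be the harmonic mean of $q_2,\dots,q_m$. Suppose the sorted list $y$ is a nonnegative combination of lists consisting of $r$ ones followed by zeros, with $a/(m-2)\le r\le a$. Lemmas 3 and 1, applied to levels $2,\dots,m$, let us choose the $\phi_i$ so that either one of

$$\Phi(Y)\le DI,\qquad\Phi(Y)\ge DI,\qquad\text{where }D=\frac{H'}a\sum_iy_i,\tag{6}$$

holds. Five cases now cover both tasks.

**Case 1: both tasks, $\eta<1/(m-1)$.** Here $z>m^2-m-2\ge2m$. In (U) we have $x<A\le q_1$. In (L), if $x\ge q_1$, it suffices to group the high sites and give every low site the vector $|i,1\rangle$. So assume $x<q_1$.

On each of $k$ disjoint sets of $m$ low sites, place one vector. Its masses are $x/q_1,v/q_2,\dots,v/q_m$, one per site, at levels $1,\dots,m$. Normalization fixes $v$, and $x\ge\delta$ gives $0<v\le\delta$. Compared with the masses $\delta/q_j$, mass has moved to level 1. The total value $S=x+(m-1)v$ thus satisfies $S\le H$ in (L) and $S\ge H$ in (U).

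Raise all low sites to $x$ by links. The weights are $x/q_1$ on $b-mk$ sites and $(x-v)/q_1$ on $(m-1)k$ sites. Since $a/2\le b-mk\le b-k\le a$, (6) applies, with

$$D=\frac{H'}{q_1}\Big(\delta+\frac{A-S}z\Big).$$

In (L), $H'\ge q_1$ and $S\le A$, so $D\ge\delta$. In (U), $H'\le H$, $S\ge H$ and $z\ge m$, so $D\le HA/(mq_1)\le\delta$. The rank is $ma+k$ in both tasks.

**Case 2: (L), $\eta\ge1/(m-1)$.** If $\eta\le1$, group the high sites. Lemma 3 gives a low block at most $\eta H\le x$.

If $\eta>1$, then $\frac1{m-1}\le k/b\le m/2$. Fill the high sites completely and apply Lemma 3 with rank $k$ to the low sites. The resulting point of $\Delta_{a+b}$ has $a$ entries $1$ and $b$ entries at most $kA/b$. Average it with the constant list $1/2$, with weights $c$ and $2\delta$. By (5) the result is at most $t$.

**Case 3: (U), $\eta\ge1$.** Group the high sites. Lemma 3 gives a low block at least $\eta A\ge x$.

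**Case 4: (U), $1/(m-1)\le\eta<1$ and $z\ge m-1$.** Here $H/(m-1)\le x<q_1$ and

$$m\eta\le\frac{m(2m-1)}{m^2-m+2}\le m-2 .$$

With $k$ vectors we can obtain a block at least $x$ on $b_1=\max\{k,kH/x\}\le b$ low sites. If $x\ge H$, use the vectors $|i,1\rangle$. Otherwise use Lemma 3 with $w=x/H$.

Let $\tau=\min\{1,q_1/(mx)\}$, which is at least $1/(m-2)$ because $q_1/x\ge1/\eta$. By (6), we can make $\tau a$ links of weight $x/q_1$ with $\Phi(Y)\le H'/m\le\delta$. Each serves one further low site, and surplus links can be dropped. It remains to check that $b_1+\tau a\ge b$. For $\tau=1$ this follows from $k+a\ge b$. Otherwise, $mA\le(m-1)q_1+H$ and $a\ge(m-1)k$ give

$$(b_1+\tau a)x\ge kH+\frac{aq_1}m\ge kA+\frac{aH}m=bx .$$

**Case 5: (U), $\eta<1$ and $z<m-1$.** Again $x<q_1$. Put $\theta=\delta/q_m\ge1/m$. We use only links with $y_i=\theta$ and $\phi_i=|h,m\rangle$, each with a new high site $h$. Such a link leaves $h$ at $1-\delta$ and gives the low site $\theta q_1$. If $\theta q_1\ge x$, link $a$ low sites and give the other $b-a\le k$ the vectors $|i,1\rangle$.

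Otherwise we build vectors in rounds. A round starts with a *current* low site, which is unlinked, has level 1 unused, and lacks a value in $(\theta q_1,x]$. Complete this site at level 1, using a mass in $(\theta,1)$. Then for $j=2,\dots,m$ take a fresh low site and proceed as follows.

- If at least $(x-\theta q_1)/q_j$ of the unit mass remains, put exactly this mass on the site at level $j$, and complete the site with a link.
- Otherwise put all remaining mass on it at level $j$, make it current, and end the round.

If the round has not ended after $j=m$, add the leftover mass to the first term and make a fresh site current.

Suppose a round uses $u$ links and supplies total value $V$, counting the links but not any surplus. We claim that $V\ge A+u\delta$. If the round ends by the second rule at level $j$, then $u=j-2$ and

$$V-u\delta\ge q_j+\theta(q_1-q_j)+u\theta(q_1-q_m)\ge q_j+\frac{j-1}m(q_1-q_j)\ge A .$$

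Otherwise $u=m-1$. By (5) and $m\ge4$,

$$x-\delta\ge\frac{(1-2/m^2)A}{m-1+2/m}\ge\frac Am ,$$

so $V-u\delta\ge\theta q_1+(m-1)(x-\delta)\ge A$. This proves the claim.

Stop when fewer than $m$ fresh low sites, or fewer than $m$ unused high sites, remain. After $k'$ rounds and $a'$ links, exactly $k'+a'$ low sites are complete.

If the high sites ran out, give each incomplete low site the vector $|i,1\rangle$. The rank is $ma+b-a'\le ma+k+O(1)$.

If the low sites ran out, all but $O(1)$ of them are complete. Summing the claim gives $k'A+a'\delta\le bx=kA+a\delta$, hence $k'-k\le(a-a')/m$. Grouping the unused high sites gives rank

$$ma+k'-\frac{a-a'}m+O(1)\le ma+k+O(1).$$

This completes the proof of the theorem. ∎

*Lesson.* For a mixed ancilla, the half-dimension condition of Ref. [1] is the price of the identity component of the target. Let $p(\sigma)$ be the sum of the largest $m/2$ eigenvalues of $\sigma$ minus the sum of the others. The same quantity governs the two-outcome bound of Ref. [3].

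If $sI$ is expressible, then $sN=\mathrm{Tr}[(I\otimes\sigma)(2P-I)]\le Np(\sigma)$. Conversely, pair each large level with a small one and use (4) on every pair, with $W=I$ and $B=O/p(\sigma)$. This expresses every $O$ of norm at most $p(\sigma)$. Thus $p(\sigma)$ is the optimal constant without a trace condition, and it equals one exactly when $\operatorname{rank}\sigma\le m/2$.

The optimal constants compare as follows.

| Ancilla | All targets | Traceless targets |
|---|---|---|
| One qubit of polarization $p$ | $p$ | $(1+p^2)/2$ |
| Maximally mixed, dimension $m$ | $0$ | $1-2/m^2$ |
| Uniform on $m-1$ of $m$ levels | $1/(m-1)$ | $1$ |

The ancilla must be used coherently to reach $1-2/m^2$. If it only selects one of $m$ ancilla-free circuits uniformly at random, each of their projections contains a vector of the subspace $E$ used in (ii). The same argument then limits the constant to $1-2/m$.

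The theorem also determines the approximation error. For even $N\ge4$, the best uniform error on the worst traceless target of norm one lies between $2\delta-4/(N+2)$ and $2\delta$. The lower bound is (ii), and the upper bound follows by expressing $cO$.

*Replica.* Since (i) is an operator identity, it applies to mixed inputs and to replicas. Let $y=\mathrm{Tr}(O\rho^{\otimes r})$ with $\|O\|\le1$, and let $\bar y$ be its value at the maximally mixed state. The QNN can output exactly

$$\frac{c\,(y-\bar y)}{1+|\bar y|}.$$

This includes the Loschmidt echo and the Rényi moments considered in Ref. [1]. With one ancillary qubit at any temperature, they are recovered by a known shift and a rescaling by at most four.

**Conclusion and Outlook.** For deep QNNs with one readout qubit, the number $\mathrm{Tr}\,\sigma^{-1}$ determines the largest norm up to which all traceless observables are expressible at every input size. A single empty ancillary level gives the full range. Without one, the loss is exactly $2/\mathrm{Tr}\,\sigma^{-1}$, which falls by a factor of at least four with each additional independent qubit.

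These results concern the existence of circuits and do not bound their depth or the cost of training them. It remains to find the corresponding constants for shallow circuits and for several readout qubits.
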